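# A Short Proof of the Margin Bound for Multi-Class Discriminant Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Elisseeff, Guermeur and Paugam-Moisy bound the risk of a multi-class classifier by its empirical margin risk on $m$ examples plus a control term involving a covering number on $2m$ points. As printed, their theorem is false. Its control term has $1/(2m)$ under a square root where their argument supports $2/m$, and we give a counterexample.

We prove a corrected theorem by a short argument which averages a product of affine factors and then applies Markov's inequality. No binomial estimate, Jensen step or concentration inequality is needed. The result contains the bound with $2/m$ for all values of the parameters. It also establishes the printed bound, with its constant $1/(2m)$, whenever the control term is at most $1/4$.

## 1 Introduction

Margin bounds control the error of a classifier through the proportion of training examples that it fails to classify with confidence. Bartlett [1] proved such a bound for two categories, and Theorem 4 of Elisseeff, Guermeur and Paugam-Moisy [4] is its counterpart for any number of categories. This paper is concerned with the proof of that theorem and with its constants.

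The framework is the following. Let $Q\ge2$, let $P$ be a probability measure on $S=\mathcal X\times\{1,\dots,Q\}$, and let $s_m=(z_1,\dots,z_m)$, with $z_i=(x_i,c_i)$, consist of independent draws from $P$. Let $\mathcal H$ be a nonempty set of functions from $\mathcal X$ into $\mathbb R^Q$. A function $h$ predicts the index of its largest component, and ties count as errors. Its risk $R(h)$ is its probability of error. As in [4], the events and suprema considered are assumed measurable.

Fix $\gamma>0$ and $\delta\in(0,1)$. Let $R^\gamma_{s_m}$ be the empirical margin risk and $N=\mathcal N_{\infty,1}(\gamma/2,\Delta\mathcal H^\gamma,2m)$ the covering number, both defined below. Theorem 4 of [4] asserts that, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies

$$
R(h)\le R^\gamma_{s_m}(h)+\sqrt{\frac1{2m}\ln\frac{2N}{\delta}}+\frac1m. \tag{1}
$$

**This assertion is false in general, so it cannot be proved without some change.** We prove (1) when its square root is at most $1/4$, and we prove it with $2/m$ in place of $1/(2m)$ without restriction. In both cases the term $1/m$ and the factor $2$ in front of $N$ can be dropped.

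Section 2 reviews the earlier proofs, and Section 3 defines the multi-class margin. Section 4 contains the counterexample, the corrected theorem and its proof. Section 5 draws the consequences.

## 2 Earlier proofs for two-class and multi-class discrimination

The classical method is the double sample of Vapnik and Chervonenkis [12]. A first lemma compares a tail probability involving the risk with one involving a second, independent sample. Points are then exchanged at random between the two samples, and a tail inequality is applied to each element of a cover. For a deviation $\epsilon$, Bartlett [1] obtains the exponent $m\epsilon^2/2$ in this way. The proof in [4] has the same plan, with a binomial estimate in the first lemma. A later multi-class variant by Guermeur [5, Theorem 1] carries Bartlett's constant $2/m$.

Better exponents have required more work or more points. Vapnik [11] reaches $m(\epsilon-1/m)^2$ through a hypergeometric estimate. Devroye [3] reaches $2m\epsilon^2$, the exponent needed for (1), but measures capacity on $m^2$ points. Catoni [2] and Leboeuf, LeBlanc and Marchand [8] let the size of the second sample vary, and the latter also treat multi-class margins.

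The shortest earlier argument known to us works with exponential moments. Jensen's inequality introduces the second sample, and a sub-Gaussian inequality handles the exchanges. In its plain form it again gives $m\epsilon^2/2$. Portier [9] has recently adapted it to relative deviations.

We keep the double sample and the exchanges, but replace the exponential by a product for which both of these steps become identities. Such products are familiar from testing by betting: see [13] for means, [10] for two-sample tests and [7] for PAC-Bayes bounds. The closest precedent is Portier's treatment of sets with empirical measure zero [9, Section 5.2]. His weight is the case $t=1$, with no training error, of our product, although he still reaches it through Jensen's inequality. Hanneke and Kontorovich [6] integrate exactly over a second sample, also in the error-free case. We have not seen the product used to obtain the exponent $2m\epsilon^2$ on $2m$ points. No result of these papers is used below.

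## 3 Margin for multi-class discrimination

The definitions in this section and the next are equivalent to those of [4].

**Definition 1 (Canonical function)** For $h\in\mathcal H$ and $1\le k\le Q$, put

$$
\Delta h_k(x)=\tfrac12\Big(h_k(x)-\max_{l\ne k}h_l(x)\Big).
$$

Let $\Delta h^\gamma$ be obtained by clipping each component of $\Delta h$ to $[-\gamma,\gamma]$, and let $\Delta\mathcal H^\gamma=\{\Delta h^\gamma:h\in\mathcal H\}$.

**Definition 2 (Losses and risks)** For $z=(x,c)$, put

$$
\ell_h(z)=\mathbb 1\{\Delta h_c(x)\le0\},\qquad \ell^\gamma_h(z)=\mathbb 1\{\Delta h_c(x)<\gamma\}.
$$

The risk and the empirical margin risk are

$$
R(h)=\int_S\ell_h\,dP,\qquad R^\gamma_{s_m}(h)=\frac1m\sum_{i=1}^m\ell^\gamma_h(z_i).
$$

## 4 Bounds for the generalization error

**Definition 3 (Covering number)** Given $2m$ points of $\mathcal X$, a *cover* is a set $U$ of functions from $\mathcal X$ into $\mathbb R^Q$ such that, for each $h\in\mathcal H$, some $u\in U$ satisfies $\|\Delta h^\gamma(x)-u(x)\|_1\le\gamma/2$ at all these points. The number $N$ is the supremum, over all choices of the points, of the least size of a cover.

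We assume that $N$ is finite, since otherwise the bounds say nothing.

**Proposition 1** *For every $Q\ge2$, $\gamma>0$ and $m\ge10$, there are $P$ and $\mathcal H$ for which, with probability one, some $h\in\mathcal H$ violates (1) with $\delta=1/2$.*

**Proof** We use the textbook example of the finite subsets of $[0,1]$. Let $x$ be uniform on $[0,1]$ and let the category always be $1$. For each finite $A\subset[0,1]$, let $h^A$ equal $2\gamma e_1$ on $A$ and $2\gamma e_2$ elsewhere, where $e_1,e_2$ are the first two basis vectors of $\mathbb R^Q$. These functions have at most $2^{2m}$ restrictions to any $2m$ points, so $N\le2^{2m}$.

For $A=\{x_1,\dots,x_m\}$ we have $R(h^A)=1$ and $R^\gamma_{s_m}(h^A)=0$. The right-hand side of (1) is then at most $\sqrt{(1+1/m)\ln2}+1/m<0.98$. ∎

The incorrect constant enters in the last step of the proof in [4]. The summands in its formula (6) range over $[-1,1]$, an interval of length $2$. For a deviation $\eta$, Hoeffding's inequality therefore gives $\exp(-m\eta^2/2)$ instead of $\exp(-2m\eta^2)$.

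### 4.1 The corrected theorem

**Theorem 1** *For every $\epsilon>0$,*

$$
\mathbb P\Big(\exists h\in\mathcal H:\ R(h)\ge R^\gamma_{s_m}(h)+\epsilon\Big)\le N\exp\Big(-m\min\{2\epsilon^2,\ \epsilon/2\}\Big).
$$

**Proof** There are three steps: rounding the cover, symmetrizing a product, and bounding this product from below.

#### Rounding the cover

Following Bartlett [1], we threshold the elements of a cover.

**Lemma 1** *Given $2m$ points of $S$, there is a set $G$ of at most $N$ functions from $S$ into $\{0,1\}$ such that, for each $h\in\mathcal H$, some $g\in G$ satisfies $\ell_h\le g\le\ell^\gamma_h$ at all these points.*

Let $y(c)\in\{-1,1\}^Q$ have its only $+1$ in position $c$. To each element $u$ of a smallest cover, associate

$$
g(x,c)=\mathbb 1\{\|u(x)-\gamma y(c)\|_1\ge\gamma\}.
$$

Given $h$, choose $u$ as in Definition 3, and let $(x,c)$ be one of the points.

- If $\ell^\gamma_h(x,c)=0$, then $h_c(x)$ exceeds every other component by at least $2\gamma$. Hence $\Delta h^\gamma(x)=\gamma y(c)$, and $g(x,c)=0$.
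- If $\ell_h(x,c)=1$, then $\Delta h_c(x)\le0$, and $\Delta h_k(x)\ge0$ for some $k\ne c$. These two components give $\|\Delta h^\gamma(x)-\gamma y(c)\|_1\ge2\gamma$, so $g(x,c)=1$ by the triangle inequality.

This proves the lemma.

#### Symmetrization of a product

**Lemma 2** *For $0\le t\le1$, the nonnegative variables*

$$
M_h=\prod_{i=1}^m\Big(1+t\big(R(h)-\ell^\gamma_h(z_i)\big)\Big)
$$

*satisfy $\mathbb E\sup_hM_h\le N$.*

Let $(\tilde z_1,\dots,\tilde z_m)$ be an independent copy of $s_m$, and put

$$
Z=\sup_{h\in\mathcal H}\prod_{i=1}^m\Big(1+t\big(\ell_h(\tilde z_i)-\ell^\gamma_h(z_i)\big)\Big).
$$

For fixed $h$ and $s_m$, this product has mean exactly $M_h$, by independence. Hence $\mathbb E\sup_hM_h\le\mathbb EZ$.

For $\sigma\in\{-1,1\}^m$, let $Z^\sigma$ be the value of $Z$ after exchanging $z_i$ and $\tilde z_i$ whenever $\sigma_i=-1$. It has the same distribution as $Z$. Fix the $2m$ points and take $G$ from Lemma 1. All factors are nonnegative because $t\le1$, so for every $\sigma$,

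$$
Z^\sigma\le\sum_{g\in G}\ \prod_{i=1}^m\Big(1+t\sigma_i\big(g(\tilde z_i)-g(z_i)\big)\Big).
$$

Each product on the right has average exactly $1$ over $\sigma$. Thus $2^{-m}\sum_\sigma Z^\sigma\le N$ for every double sample, and taking expectations gives $\mathbb EZ\le N$. This proves the lemma.

#### Exponential bound

Take $t=\min\{4\epsilon,1\}$. Suppose that $R(h)\ge r+\epsilon$, where $r=R^\gamma_{s_m}(h)$. Put

$$
\rho=r+\epsilon,\qquad A=1+t\rho,\qquad B=A-t,\qquad F=(1-r)\ln A+r\ln B.
$$

Since $0<\rho\le R(h)\le1$, we have $0<B\le A\le2$ and $M_h\ge e^{mF}$. We claim that

$$
F\ge\min\{2\epsilon^2,\ \epsilon/2\}. \tag{2}
$$

Keep $r$ fixed and regard $t,\rho,A,B,F$ as functions of $\epsilon\in[0,1-r]$. They are continuous, and $F(0)=0$.

For $0<\epsilon<1/4$, both $W=A$ and $W=B$ have the form $1+b\epsilon+4\epsilon^2$ with $b$ constant, so $\epsilon W'=W-(1-4\epsilon^2)$. Therefore

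$$
\epsilon F'=1-(1-4\epsilon^2)\,\frac{(1-r)B+rA}{AB}.
$$

Expanding with $r=\rho-t/4$ and using $\rho(1-\rho)\le1/4$, we get

$$
\frac{(1-r)B+rA}{AB}=\frac{1+t(2\rho-1)-t^2/4}{1+t(2\rho-1)-t^2\rho(1-\rho)}\le1.
$$

Hence $F'\ge4\epsilon$. For $\epsilon>1/4$ we have $t=1$, and $F'=(1-r)/A+r/B\ge1/2$. Integration gives (2).

On the event in the theorem, then, $\sup_hM_h\ge\exp(m\min\{2\epsilon^2,\epsilon/2\})$. Markov's inequality and Lemma 2 complete the proof. ∎

## 5 Derived Results

We first obtain the two forms of (1) announced in the introduction.

**Corollary 1** *Let $L=\ln(N/\delta)$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$
R(h)\le R^\gamma_{s_m}(h)+\max\left\{\sqrt{\frac L{2m}},\ \frac{2L}m\right\}.
$$

*The maximum may be replaced*

*(i) by $\sqrt{L/(2m)}$ whenever this quantity is at most $1/4$, so that (1) holds in that case;*

*(ii) by $\sqrt{2L/m}$ in all cases.*

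**Proof** Apply Theorem 1 with $\epsilon$ equal to the maximum. Both $2\epsilon^2$ and $\epsilon/2$ are then at least $L/m$. In case (i), $L/m\le1/8$ and the first term of the maximum is the larger. For (ii), both terms are at most $\sqrt{2L/m}$ if $2L/m\le1$, and otherwise the bound is trivial. ∎

The control term reported for the protein structure application in [4] is $0.025$, well inside the range of (i).

Lemma 2 also gives faster rates when the empirical margin risk is small. In [4] these require a separate symmetrization and Bernstein's inequality.

**Corollary 2** *For all $\epsilon\in(0,1]$ and $\alpha>0$,*

$$
\mathbb P\big(\exists h:\ R^\gamma_{s_m}(h)=0,\ R(h)\ge\epsilon\big)\le N(1+\epsilon)^{-m},
$$

$$
\mathbb P\big(\exists h:\ R(h)\ge(1+\alpha)R^\gamma_{s_m}(h)+\epsilon\big)\le N\Big(1+\frac\alpha{1+\alpha}\Big)^{-m\epsilon}.
$$

**Proof** Write $R=R(h)$ and $r=R^\gamma_{s_m}(h)$. For the first bound take $t=1$, so that $M_h=(1+R)^m$ when $r=0$.

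For the second take $t=\alpha/(1+\alpha)$. We have $1-t+tR\ge(1-t)(1+tR)$. Bernoulli's inequality gives $1+tR\ge(1+t)^R$ and $(1+t)^{1+\alpha}\ge1+\alpha=(1-t)^{-1}$. Hence

$$
M_h^{1/m}\ge(1+t)^R(1-t)^r\ge(1+t)^{R-(1+\alpha)r}.
$$

In both cases, Markov's inequality and Lemma 2 give the result. ∎

Since $\ln(1+v)\ge v/2$ on $[0,1]$, these bounds imply both parts of Corollary 1 of [4].

The covering number enters the proof only through Lemma 1, so other capacity measures can be substituted. For covers by open sup-norm balls of radius $\gamma/2$, the lemma holds with $g(x,c)=\mathbb 1\{u_c(x)<\gamma/2\}$. For a class of sets, take both losses to be the indicator of the set, and the lemma holds with $N$ equal to the growth function $\Pi(2m)$. This yields the one-sided Vapnik–Chervonenkis inequality with right-hand side $\Pi(2m)e^{-2m\epsilon^2}$ for $\epsilon\le1/4$.

## 6 Conclusion

The multi-class margin bound follows from one product whose mean can be computed exactly, both over the second sample and over the exchanges. This gives the bound that the argument of [4] supports in all cases, and the stronger printed bound whenever $\sqrt{L/(2m)}\le1/4$.

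Some restriction is unavoidable: letting $m$ grow in Proposition 1 shows that the threshold $1/4$ cannot be raised above $\sqrt{\ln2}\approx0.83$. We have not determined the best threshold. Nor do we claim that Theorem 1 is optimal for large deviations, since for classes of sets and $\epsilon>1/2$ the longer argument of [11] has the better exponent as $m$ grows.
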